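# Optimal Hypothesis Selection from Samples with Unnormalized Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a distribution be approximated when every sample reveals its own density, but only *up to an unknown constant*? Given $K$ candidates, hypothesis selection asks for a distribution within total variation distance $\alpha\cdot\mathrm{OPT}+\varepsilon$ of the target, where $\mathrm{OPT}$ is the distance of the best candidate. With samples alone, the best factor $\alpha$ is $3$ if the output must be a candidate and $2$ otherwise. With normalized density values it is $1$. We settle the case in between: the optimal factor $\alpha^*$ is the **golden ratio** if the output must be a candidate, and $\mathbf{4/3}$ otherwise. For every $\alpha\in[\alpha^*,3]$ and failure probability $\delta$, we further show that the sample complexity is

$$\Theta\left(\frac{\log(K/\delta)}{\varepsilon\,(\alpha-\alpha^*+\sqrt{\varepsilon})}\right).$$

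Thus even the optimal factor is attained with $\varepsilon^{-3/2}$ in place of the usual $\varepsilon^{-2}$. Finally, we show that our rules tolerate relative errors of size $\eta$ in the revealed values at an additive cost of $O(\eta)$, and that this order is unavoidable.

## 1 Introduction

Many methods of density estimation first produce a finite list of candidates and then use data to compete with the best of them. The second step, *hypothesis selection*, has been studied in terms of its *approximation factor* [1, 2, 4, 5], its *sample complexity* [6], and its *running time* [3, 7, 8, 9]. Unless the sample size grows with the domain, a learner that sees only samples loses a factor of $2$ or $3$ against the best candidate. This loss disappears if each sample also reveals its exact probability [10, 11].

In this paper we study ***Unnormalized-Density (UD) selection***, where a sample $x$ from the target density $p$ comes with the value $w(x)=Zp(x)$ and the constant $Z$ is unknown. One example is data of a single class annotated with confidences [12, 13]. By Bayes' rule, the density of a class $y_s$ relative to the whole population is $p(y_s|x)/p(y_s)$. The confidence is therefore an unnormalized density, and $Z$ is the class prior. Another example is a stored set of posterior samples with their recorded values of likelihood times prior, from which we wish to choose a tractable approximation. There $Z$ is the evidence. In both examples the values are known only at the sampled points.

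Our starting point is the idea of Cao et al. [13]: dividing by the confidence turns an average over one class into an integral over the whole population, up to the class prior. For classification, the prior only rescales the risk and can be dropped. For total variation, the same reweighting places the unknown constant inside a nonlinear function, and different constants favor different candidates. The constant also cannot be estimated with a domain-independent number of samples. We show that it can still be bounded from one side, and we solve exactly the problem of hedging against the remaining uncertainty.

| Revealed with each sample | Proper factor | Improper factor | Samples at these factors |
|---|---|---|---|
| Nothing [4, 5, 9] | $3$ | $2$ | $\Theta(\varepsilon^{-2}\log(K/\delta))$ |
| **Unnormalized density (this paper)** | $(1+\sqrt5)/2$ | $4/3$ | $\Theta(\varepsilon^{-3/2}\log(K/\delta))$ |
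| Normalized density (via [10, 11]) | $1$ | $1$ | $O(\varepsilon^{-2}\log(K/\delta))$ |

We have not seen the middle case posed explicitly. To our knowledge, the best guarantees available for it were those of the first row. The paper makes three contributions:

- We give two explicit rules. One selects a candidate with factor $\varphi=(1+\sqrt5)/2$, and the other outputs a mixture of candidates with factor $4/3$.
- We prove that both factors are optimal, already for two candidates, and determine the sample complexity up to universal constants.
- We show that the same rules are robust to noisy values, with the optimal order of dependence on the noise level.

## 2 Related Work

This section fixes the notation and reviews the closest problems.

**Hypothesis Selection.** Let $q_1,\dots,q_K$ be known densities and $p$ an unknown density with respect to a measure $\mu$. Write $\mathrm{TV}(p,q)=1-\int\min\{p,q\}\,d\mu$ and $\mathrm{OPT}=\min_i\mathrm{TV}(p,q_i)$. The goal is to output a density $\hat q$ such that

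$$\mathrm{TV}(p,\hat q)\le\alpha\cdot\mathrm{OPT}+\varepsilon\quad\text{with probability at least }1-\delta.\tag{1}$$

A learner is *proper* if it always outputs a candidate, and *improper* if it is unrestricted. The minimum distance estimator is proper and has $\alpha=3$ [1, 2]. Bousquet, Kane and Moran [5] showed that this is optimal for proper learners and that improper learners attain $\alpha=2$, matching a lower bound of [4]. Mixtures of the candidates cannot beat $3$ for large $K$ [7]. The optimal factors are now attainable with optimal sample size in nearly linear time [8, 9]. In contrast, mixtures turn out to be optimal in UD selection.

**Probability-Revealing Samples.** If $p(x)$ is revealed, then $\mathrm{TV}(p,q)=\mathbb E_p[(1-q/p)_+]$ is the mean of an observable bounded variable. Estimators of this kind come from distribution testing [10, 11], and a union bound over the candidates gives $\alpha=1$. Revealed probabilities also yield faster rates for distillation on finite domains [14], and approximate ones help in support estimation [15]. These methods use the scale of the revealed values, which we do not know.

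**Estimation of Normalizing Constants.** On a domain of $N$ points, estimating $Z$ to a small constant relative error from our data takes $\Theta(\sqrt N)$ samples [16, 17]. Reciprocal importance sampling [18] uses $\mathbb E_p[q/w]\le1/Z$, which is an equality only if $q$ is supported inside the support of $p$. Our one-sided bound on $Z$ is a truncated form of this inequality. Block and Shetty [19] study the different setting in which the samples come from a proposal distribution.

**Classification with Confidences.** Ishida et al. [12] and Cao et al. [13] learn binary and multi-class classifiers from one class by inverse-confidence weighting. We use their weighting, with candidate densities in the numerator. The new difficulty is that the objective is no longer linear in the weights.

## 3 UD Selection

The learner knows the candidates and receives $\{(x_j,w(x_j))\}_{j=1}^n$, where the $x_j$ are drawn independently from $p$ and $w=Zp$. It must satisfy (1) for every $p$ and every $Z>0$. The *sample complexity* is the least $n$ for which such a learner exists for every domain and every list of $K$ candidates. Throughout, $\alpha^*=\varphi$ for proper learners and $\alpha^*=4/3$ for improper learners.

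### 3.1 Unbiased Distance Estimator

Since $Z$ is unknown, we replace it by a trial constant $c$ and obtain one curve for each candidate.

**Theorem 1.** *For $c>0$, let $D_i(c)=\mathbb E_p\big[(1-c\,q_i(x)/w(x))_+\big]$. Then*

$$D_i(c)=1-\int\min\Big\{p,\frac cZ\,q_i\Big\}\,d\mu .$$

*In particular, $D_i(Z)=\mathrm{TV}(p,q_i)$, and $D_i(c)\ge1-c/Z$ for all $c>0$.*

Appendix A contains the proof. The curve $D_i$ is the familiar hockey-stick divergence, with its argument rescaled by an unknown factor. It has the unbiased estimator

$$\hat D_i(c)=\frac1n\sum_{j=1}^n\Big(1-c\,\frac{q_i(x_j)}{w(x_j)}\Big)_+ .\tag{2}$$

Fix a parameter $\gamma\in(0,1/2]$, and define

$$\kappa=\frac{\log(4K/\delta)}{\gamma n},\qquad T(a)=\frac{a+\kappa}{1-\gamma}.$$

**Lemma 1.** *With probability at least $1-\delta$, both $D_i(c)\le T(\hat D_i(c))$ and $\hat D_i(c)\le T(D_i(c))$ hold for all $i$ and all $c>0$.*

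We can thus estimate all the curves, but we do not know where to read them.

### 3.2 Formulation of the Selection Rules

The inequality in Theorem 1 rules out constants that are too large. Define

$$\hat z=\sup\big\{z>0:\ 1-c/z\le T(\hat D_i(c))\text{ for all }i\text{ and all }c>0\big\}.\tag{3}$$

The set contains all sufficiently small $z$, and it contains $Z$ on the event of Lemma 1. If $\hat z=\infty$, we output any candidate. Otherwise, for $c\in(0,\hat z]$, define the clipped overlaps

$$f_i(c)=\min\{1-\hat D_i(c),\ c/\hat z\},\qquad f(c)=\max_i f_i(c).$$

**Proper rule.** Find $\hat c\le\hat z$ with $f(\hat c)=f(\hat z)^{\varphi}$. Output a candidate that maximizes $f_i(\hat c)$.

**Improper rule.** For $v\in[0,3/4]$, let $i_v$ be the smallest index that maximizes $\max_{0<c\le\hat z}f_i(c)/c^{v}$. Output the average of $q_{i_v}$ over a uniform $v\in[0,3/4]$.

The curves are piecewise linear, so both rules reduce to one-dimensional searches. They use the candidates only through the values $q_i(x_j)$. We write either output as $\hat q=\sum_i\lambda_iq_i$. The next lemma says that it is good for every possible constant at once.

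**Lemma 2.** *If $\hat z<\infty$, both rules are well defined and satisfy*

$$\sum_i\lambda_if_i(c)\ge f(c)^{\alpha^*}\qquad\text{for all }c\in(0,\hat z].$$

The proof is in Appendix B. Intuitively, a large trial constant rewards a candidate for covering regions that the target may occupy only sparsely, while a small one ignores coverage that may be real. For a single candidate, balancing the two errors leads to the equation $\alpha=1+1/\alpha$.

### 3.3 Estimation Error Bound

The two lemmas give the following guarantee.

**Theorem 2.** *For either rule, with probability at least $1-\delta$,*

$$\mathrm{TV}(p,\hat q)\le\sum_i\lambda_i\mathrm{TV}(p,q_i)\le1-(1-\mathrm{OPT})^{\alpha^*}+28\left(\gamma\,\mathrm{OPT}+\frac{\log(4K/\delta)}{\gamma n}\right).\tag{4}$$

*Consequently, for $\alpha\in[\alpha^*,3]$ and $\varepsilon\in(0,1]$, the choice $\gamma=(\alpha-\alpha^*+\frac23\sqrt\varepsilon)/28$ achieves (1) whenever*

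$$n\ge\frac{2352\,\log(4K/\delta)}{\varepsilon\,(\alpha-\alpha^*+\sqrt\varepsilon)}.$$

We prove this in Appendix C. The leading term of (4) is smaller than $\alpha^*\mathrm{OPT}$ by a multiple of $\mathrm{OPT}^2$. This slack absorbs part of the sampling error and produces the exponent $3/2$ at $\alpha=\alpha^*$. For any fixed $\alpha>\alpha^*$, including the classical factors, $O(\log(K/\delta)/\varepsilon)$ samples suffice.

**Remark 1.** Because (4) bounds the average distance of the candidates, outputting $q_{i_v}$ for a single random $v$ attains the factor $4/3$ in expectation over $v$.

## 4 Optimality of the Proposed Rules

Could a learner do better by using more of the data than the curves (2), or by leaving the convex hull of the candidates? This section shows that neither helps.

### 4.1 Lower Bound on the Approximation Factor

Suppose we keep a random fraction of the support of $p$ and raise the density on it accordingly. On a large domain, neither the samples nor the unnormalized values detect this thinning. The distances to the candidates do change.

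For example, let the target put mass $1-b$ uniformly on a main region, and mass $b$ uniformly on a hidden fraction $s$ of a side region. Let $q_A$ spread the masses $1-b$ and $b$ uniformly over the two regions, and let $q_B$ be uniform on the main region. The distances are as follows.

| Target | Distance to $q_A$ | Distance to $q_B$ |
|---|---|---|
| Original | $b(1-s)$ | $b$ |
| Thinned to a fraction $1-b$ | $b+b(1-b)(1-s)$ | $b$ |

As $b\to0$, the wrong choice costs a factor of $1/(1-s)$ or $2-s$. Both equal $\varphi$ when $s=2-\varphi$. Taking $s=1/2$ gives the hard instance for improper learners.

**Theorem 3.** *Let $1\le\alpha<\alpha^*$, $0<\varepsilon\le(\alpha^*-\alpha)^2/10$ and $\delta<1/2$. For every $K\ge2$, the sample complexity of UD selection is infinite.*

**Remark 2.** For fixed parameters as in Theorem 3, the proof also gives a lower bound of $\Omega(\sqrt N)$ on domains of $N$ points. At this order one can already estimate $Z$ [17] and obtain the factor $1$.

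### 4.2 Lower Bound on the Sample Size

A perturbation of the same example matches Theorem 2 in all its parameters.

**Theorem 4.** *Let $\alpha\in[\alpha^*,3]$, $0<\varepsilon\le1/10$, $0<\delta\le1/16$ and $K\ge2$. The sample complexity of UD selection is at least*

$$\frac{\log(K/\delta)}{12000\,\varepsilon\,(\alpha-\alpha^*+\sqrt\varepsilon)}.$$

Both theorems are proved in Appendix D. We have not optimized the numerical constants in the sample sizes.

## 5 UD Selection with Noisy Values

Annotated confidences are rarely exact. Call the reported values $\tilde w_j$ *$\eta$-noisy* if $e^{-\eta}\le\tilde w_j/w(x_j)\le e^{\eta}$ for all $j$. The errors may be chosen by an adversary who sees the whole sample. We run the rules of Section 3 with $\tilde w_j$ in place of $w(x_j)$, without knowing $\eta$.

**Theorem 5.** *With $\eta$-noisy values, (4) holds with $16\eta$ added to its right-hand side.*

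An additive term of this order is necessary for any improvement on the classical factors.

**Theorem 6.** *Let $\alpha_0=3$ for proper learners and $\alpha_0=2$ for improper learners. Let $\eta\in(0,1]$, $1\le\alpha<\alpha_0$, $0<\varepsilon<(\alpha_0-\alpha)^2\eta/64$ and $\delta<1/2$. With $\eta$-noisy values, the sample complexity is infinite even for $K=2$.*

The proofs are in Appendices C and E, respectively.

## 6 Conclusion

We determined how much unnormalized density values help in hypothesis selection. First, inverse-density weighting and a one-sided bound on the normalizing constant give the factor $(1+\sqrt5)/2$ for proper learners and $4/3$ for improper learners. Second, these factors are optimal, and the sample sizes of our rules are optimal up to universal constants. Finally, the same rules degrade linearly with the noise in the revealed values, which cannot be avoided.

## A. Proof of Theorem 1 and Lemma 1

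*Proof of Theorem 1.* Since $w=Zp$,

$$1-D_i(c)=\int_{p>0}p\,\min\Big\{1,\frac{c\,q_i}{Zp}\Big\}\,d\mu=\int\min\Big\{p,\frac cZ\,q_i\Big\}\,d\mu .$$

The last integral is at most $c/Z$, and at $c=Z$ it equals $1-\mathrm{TV}(p,q_i)$. ∎

*Proof of Lemma 1.* We use a standard Poissonization argument. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $S(t)=\#\{j\le n:U_j\le t\}$. We claim that

$$\Pr\big[\exists t\in[0,1]:\ |S(t)-nt|>\gamma nt+n\kappa\big]\le4e^{-\gamma n\kappa}=\delta/K.\tag{5}$$

Let $\nu$ be an independent Poisson variable with mean $n$. Then $\Pi(t)=\#\{j\le\nu:U_j\le t\}$ is a Poisson process of rate $n$. Both

$$\exp\big(\gamma\Pi(t)-(e^\gamma-1)nt\big)\quad\text{and}\quad\exp\big(-\gamma\Pi(t)+(1-e^{-\gamma})nt\big)$$

are nonnegative martingales with mean one. Note that $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma(1-\gamma)$. By Ville's maximal inequality, each of the events

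$$\{\exists t:\Pi(t)>(1+\gamma)nt+n\kappa\},\qquad\{\exists t:\Pi(t)<(1-\gamma)nt-n\kappa\}$$

has probability at most $e^{-\gamma n\kappa}$. We have $\Pi\ge S$ when $\nu\ge n$, and $\Pi\le S$ when $\nu\le n$. Each of these conditions on $\nu$ is independent of $S$ and has probability at least $1/2$, because $n$ is a median of $\nu$. This proves (5).

Now fix $i$, and let $F$ and $F_n$ be the true and empirical distribution functions of $q_i(x)/w(x)$. By the quantile transform and (5), $|F_n-F|\le\gamma F+\kappa$ everywhere, except with probability $\delta/K$. Since

$$D_i(c)=\int_0^1F(u/c)\,du,\qquad\hat D_i(c)=\int_0^1F_n(u/c)\,du,$$

we get $|\hat D_i(c)-D_i(c)|\le\gamma D_i(c)+\kappa$ for all $c$. This implies both stated inequalities. A union bound over $i$ finishes the proof. ∎

## B. Proof of Lemma 2

We have $1-\hat D_i(c)=\frac1n\sum_j\min\{1,c\,q_i(x_j)/w(x_j)\}$. Hence $f_i(c)$ is nondecreasing and $f_i(c)/c$ is nonincreasing. Each $f_i$ is either positive everywhere or identically zero. They cannot all be zero, since then $\hat z=\infty$. Neither rule selects a zero curve, so we discard those curves.

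For $t\ge0$, put

$$\ell_i(t)=-\log f_i(\hat ze^{-t}),\qquad m(t)=\min_i\ell_i(t),\qquad m_0=m(0).$$

Each $\ell_i$ is nondecreasing and $1$-Lipschitz, and the clipping gives $\ell_i(t)\ge t$. The function $m$ inherits these three properties. In particular,

$$\ell_i(\tau)=m(\tau)\quad\Longrightarrow\quad\ell_i(t)\le m(\tau)+(t-\tau)_+\ \text{ for all }t\ge0.\tag{6}$$

By Jensen's inequality, it suffices to prove $\sum_i\lambda_i\ell_i(t)\le\alpha^*m(t)$ for all $t\ge0$.

**The proper rule.** The rule finds $\tau$ with $m(\tau)=\varphi m_0$ and an index $i$ with $\ell_i(\tau)=m(\tau)$. Such a $\tau$ exists because $m$ is continuous and unbounded. The Lipschitz property gives $\tau\ge(\varphi-1)m_0$.

If $t\le\tau$, then $\ell_i(t)\le\varphi m_0\le\varphi m(t)$. If $t>\tau$, then $m(t)\ge\varphi m_0$, so (6) gives

$$\ell_i(t)\le\varphi m_0+t-\tau\le m_0+t\le\frac{m(t)}{\varphi}+m(t)=\varphi\,m(t).$$

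**The improper rule.** For $v\in[0,3/4]$, the rule minimizes $\ell_i(t)-vt$ over $i$ and $t$. The minimum is attained because $\ell_i(t)-vt\ge t/4$. Let $(i_v,\tau_v)$ be a minimizer and $\Gamma(v)$ the minimum value. Then $\ell_{i_v}(\tau_v)=m(\tau_v)$ and $\Gamma(0)=m_0$.

For $u<v$, the optimality of $\tau_u$ and $\tau_v$ gives

$$(v-u)\tau_u\le\Gamma(u)-\Gamma(v)\le(v-u)\tau_v .$$

Therefore $\tau_v$ is nondecreasing in $v$, and $\Gamma(v)=m_0-\int_0^v\tau_u\,du$.

We integrate the two terms of (6) separately. Fix $t$. By monotonicity, there is $v_0\in[0,3/4]$ such that

$$\int_0^{3/4}(t-\tau_v)_+\,dv=\int_0^{v_0}(t-\tau_v)\,dv=v_0t+\Gamma(v_0)-m_0\le m(t)-m_0.\tag{7}$$

For the other term, write $\bar\tau=\tau_{3/4}$. Since $m(\bar\tau)\ge\bar\tau$, we have $\Gamma(3/4)\ge\bar\tau/4$. Equivalently,

$$\int_0^{3/4}\tau_v\,dv+\frac{\bar\tau}4\le m_0 .$$

We also have $\int_0^{3/4}(2v-1)\tau_v\,dv\le\bar\tau\int_{1/2}^{3/4}(2v-1)\,dv=\bar\tau/16$. Using $m(\tau_v)=\Gamma(v)+v\tau_v$ and exchanging the order of integration,

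$$\int_0^{3/4}m(\tau_v)\,dv=\frac34m_0+\int_0^{3/4}\Big(2v-\frac34\Big)\tau_v\,dv\le\frac34m_0+\frac14\int_0^{3/4}\tau_v\,dv+\frac{\bar\tau}{16}\le m_0.\tag{8}$$

Combining (6), (7) and (8) gives

$$\sum_i\lambda_i\ell_i(t)=\frac43\int_0^{3/4}\ell_{i_v}(t)\,dv\le\frac43\,m(t).\qquad∎$$

The argument holds for arbitrary positive reported values, so Lemma 2 also applies to noisy data.

## C. Proof of Theorems 2 and 5

We prove Theorem 5, whose case $\eta=0$ is (4). The first inequality in (4) is the convexity of total variation.

Work on the event of Lemma 1, which concerns the exact values. Let $\tilde D_i$ be the curve (2) computed from the reported values, and let $\hat z$ and $f_i$ be computed from $\tilde D_i$. Then

$$\hat D_i(ce^{\eta})\le\tilde D_i(c)\le\hat D_i(ce^{-\eta}).$$

Put $Z'=Ze^{-\eta}$. By Lemma 1 and Theorem 1,

$$T(\tilde D_i(c))\ge D_i(ce^\eta)\ge1-c/Z'\qquad\text{for all }i,c.$$

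Hence $Z'\le\hat z$. Moreover, $1-\hat D_i(Ze^{-2\eta})\ge e^{-2\eta}(1-\hat D_i(Z))$, which gives

$$\hat D_i(Z)\le\tilde D_i(Z')\le\hat D_i(Z)+2\eta.\tag{9}$$

Let $q_k$ be a best candidate, and define

$$a=\mathrm{OPT},\qquad u=T\big(T(a)+2\eta\big),\qquad\psi(t)=1-(1-t)_+^{\alpha^*}.$$

By (9) and Lemma 1, $T(\tilde D_k(Z'))\le u$. We claim that

$$\sum_i\lambda_i\mathrm{TV}(p,q_i)\le T(\psi(u)).\tag{10}$$

If $\hat z=\infty$, then (3) forces $T(\tilde D_k(Z'))\ge1$. Thus $u\ge1$, and (10) is trivial. Otherwise $\hat z$ itself satisfies the constraints in (3), so

$$1-f(Z')\le\max\{\tilde D_k(Z'),\ 1-Z'/\hat z\}\le T(\tilde D_k(Z'))\le u .$$

Applying (9) and Lemma 2 at $c=Z'$, we obtain

$$\sum_i\lambda_i\hat D_i(Z)\le\sum_i\lambda_i\tilde D_i(Z')\le1-\sum_i\lambda_if_i(Z')\le\psi(u).$$

Since $T$ is affine and increasing, Lemma 1 and Theorem 1 now give (10).

The functions $T$ and $\psi$ are nondecreasing and $2$-Lipschitz. They satisfy $T(t)\le t+2(\gamma t+\kappa)$ and $\psi(a)\le2a$. Hence $u\le a+6(\gamma a+\kappa)+4\eta$, and

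$$T(\psi(u))\le T(\psi(a))+24(\gamma a+\kappa)+16\eta\le\psi(a)+28(\gamma a+\kappa)+16\eta .$$

This proves Theorem 5 and (4).

It remains to bound the sample size. On $[0,1)$ we have $\psi''\le-\alpha^*(\alpha^*-1)\le-4/9$, so $\psi(a)\le\alpha^*a-\frac29a^2$. The stated $\gamma$ lies in $(0,1/2]$, and with it

$$\psi(a)+28\gamma a\le\alpha a+\frac23\sqrt\varepsilon\,a-\frac29a^2\le\alpha a+\frac\varepsilon2 .$$

Finally, $\gamma\ge(\alpha-\alpha^*+\sqrt\varepsilon)/42$, so the stated bound on $n$ gives $28\kappa\le\varepsilon/2$. ∎

## D. Proof of Theorems 3 and 4

We begin with a technical lemma that reduces selection to a finite testing problem. Hiding fine random structure on a large domain is a standard device, used for example in [4, 5].

Let $C$ be a finite set of *cells*. A *profile* is a function $h:C\times[0,1)\to[0,\infty)$ whose cell masses $P_a=\int_0^1h(a,u)\,du$ sum to one. For a probability vector $Q$ on $C$, define

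$$L_h(Q)=1-\sum_a\int_0^1\min\{h(a,u),Q_a\}\,du=\sum_a\int_0^1\big(Q_a-h(a,u)\big)_+\,du .$$

Fix positive numbers $(\omega_a)_{a\in C}$. A profile is *admissible* if there is $Z>0$ such that $\omega_a=Zh(a,u)$ whenever $h(a,u)>0$. In the $\eta$-noisy model, we require this only up to a factor in $[e^{-\eta},e^\eta]$.

Let $\mathcal X_M=C\times[M]\times[0,1)$, with the product of counting measure, uniform probability measure and Lebesgue measure. Given probability vectors $Q^i$ on $C$, define candidates by $q_i(a,l,u)=Q^i_a$.

**Lemma 3.** *Let $M\ge2n/\varepsilon$, and suppose a learner satisfies (1) for these candidates with $n$ samples. Then there is a randomized map from $C^n$ to probability vectors $Q$ with the following property. For every admissible $h$, if the input consists of independent draws from $P$, then*

$$\Pr\Big[L_h(Q)>\alpha\min_iL_h(Q^i)+2\varepsilon\Big]\le\delta+\frac{n^2}M+\frac4{M\varepsilon^2}.$$

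*If the learner is proper, then $Q$ is always one of the $Q^i$.*

*Proof.* The map extends each input cell $a$ to a point $(a,l,u)$ with independent uniform $l$ and $u$, and attaches the value $\omega_a$. It runs the learner and returns the cell masses $Q$ of the output $\hat q$.

We compare this with a run on a random target. For each *slot* $(a,l)$, draw an independent uniform shift $U_{a,l}\in[0,1)$, and set

$$p(a,l,u)=h\big(a,\ (u+U_{a,l})\bmod1\big).$$

For all shifts, $\omega_a$ is a valid reported value and $\mathrm{TV}(p,q_i)=L_h(Q^i)$. A sample lands in slot $(a,l)$ with probability $P_a/M$, whatever the shifts. If the $n$ slots are distinct, the positions within them are independent and uniform after averaging over the shifts. The simulated data and the data of this run are therefore within total variation distance $n^2/M$.

In the run on the random target, condition on the data and on $\hat q$. The shifts of the unvisited slots remain independent and uniform. Slot $(a,l)$ contributes between $0$ and $P_a/M$ to $\int\min\{p,\hat q\}\,d\mu$. Thus the visited slots contribute at most $n/M$ in total. The total contribution of the other slots has variance at most $1/M$, and its mean is at most

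$$\sum_a\frac1M\sum_l\int_0^1\!\!\int_0^1\min\{h(a,u'),\hat q(a,l,u)\}\,du\,du'\le1-L_h(Q),$$

by concavity of the minimum. By Chebyshev's inequality,

$$\mathrm{TV}(p,\hat q)\ge L_h(Q)-n/M-\varepsilon/2\ge L_h(Q)-\varepsilon$$

except with probability $4/(M\varepsilon^2)$. Combining this with (1) proves the lemma. ∎

We say that $Q$ *succeeds* for $h$ if $L_h(Q)\le\alpha\min_iL_h(Q^i)+2\varepsilon$.

**The hard instances.** Let $J=K-1$. Choose parameters $b\in(0,1)$, $s\in(0,1/2]$ and $\theta\in[0,1]$, and put $s'=s(1+\theta)$. The cells are a main cell $0$ and side cells $\sigma\in\{\pm1\}^J$. Set

$$\omega_0=1-b,\qquad\omega_\sigma=b\,2^{-J}/s .$$

Each profile below equals a height $H_a$ on an interval of length $P_a/H_a\le1$ in cell $a$, and vanishes on the rest of the cell.

- Profile $0$ has heights $H_a=\omega_a/(1-b)$ and masses $P^0_0=1-b$ and $P^0_\sigma=b\,2^{-J}$.
- Profile $j\in[J]$ has heights $H_a=\omega_a$ and masses $P^j_0=1-b$ and $P^j_\sigma=b\,2^{-J}(1+\theta\sigma_j)$.

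All these profiles are admissible. Candidate $Q^0$ puts all its mass on the main cell. For $j\in[J]$, candidate $Q^j$ has $Q^j_0=1-b$ and $Q^j_\sigma=b\,2^{-J}(1+\sigma_j)$.

For such profiles, $L(Q)=1-\sum_a(P_a/H_a)\min\{H_a,Q_a\}$. Write the total mass of $Q$ on the side cells as $by$. For $j\in[J]$, we then have

$$\begin{aligned}L_0(Q^0)&=b,&L_0(Q)&\ge b+(1-b)(1-s)\,by,\\L_j(Q^j)&=b(1-s'),&L_j(Q)&\ge b-s'\,by.\end{aligned}$$

The formula for $L_j(Q^j)$ uses $Q^j_\sigma\le\omega_\sigma$, which holds because $s\le1/2$. Consequently,

$$\text{success for profile }0\ \Longrightarrow\ (1-s-b)\,y\le\alpha-1+2\varepsilon/b,\tag{11}$$

$$\text{success for profile }j\ \Longrightarrow\ s'y\ge1-\alpha(1-s')-2\varepsilon/b.\tag{12}$$

For a proper learner, $y\in\{0,1\}$. Let $s_0=2-\varphi$ in the proper case and $s_0=1/2$ in the improper case. The quantity $1-\alpha^*(1-s_0)$ then equals $0$ and $1/3$, respectively.

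*Proof of Theorem 3.* Put $\Delta=\alpha^*-\alpha$, and choose $b=\Delta/2$, $s=s_0$ and $\theta=0$. Then $2\varepsilon/b\le2\Delta/5$, so (11) and (12) give, respectively,

$$(1-s_0-\Delta/2)\,y\le\alpha^*-1-3\Delta/5,\qquad s_0y\ge1-\alpha^*(1-s_0)+\Delta/10 .$$

In the proper case, the first inequality forces $y=0$ and the second forces $y=1$. In the improper case, they force $y<2/3$ and $y>2/3$.

Suppose some finite $n$ suffices for every $M$. Choose $M$ so large that the failure probability in Lemma 3 is below $1/2$. Since $P^0=P^1$, the disjoint events $\{y<2/3\}$ and $\{y>2/3\}$ both have probability above $1/2$ under the same law. This is a contradiction. ∎

To obtain Remark 2, note that the inequalities above have slack, so $b$ and $s$ may be taken rational. We can then replace $[0,1)$ by a fixed finite cyclic group, which gives a domain of size $N=\Theta(M)$. The contradiction needs only that $M$ exceed a constant multiple of $n^2$.

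*Proof of Theorem 4.* Suppose $n$ samples suffice, and put $\zeta=\alpha-\alpha^*+\sqrt\varepsilon$.

**Case 1: $\zeta\le1/50$.** Choose

$$b=\varepsilon/\zeta,\qquad s=s_0-6\zeta,\qquad s'=s_0+6\zeta .$$

Then $b\le\zeta$, $s\in(1/4,1/2]$, and $\theta=12\zeta/s\le48\zeta<1$. Since $4/3\le\alpha^*\le\alpha\le\alpha^*+\zeta$, (11) and (12) give, respectively,

$$(1-s_0+5\zeta)\,y\le\alpha^*-1+3\zeta,\qquad(s_0+6\zeta)\,y\ge1-\alpha^*(1-s_0)+5\zeta .$$

As before, these force $y=0$ and $y=1$ in the proper case, and $y<2/3$ and $y>2/3$ in the improper case. For large $M$, Lemma 3 therefore yields a single test between $(P^0)^{\otimes n}$ and all the $(P^j)^{\otimes n}$, with every error probability at most $2\delta\le1/8$.

For $j,k\in[J]$, we have $\sum_aP^j_aP^k_a/P^0_a=1+b\theta^2\mathbf 1\{j=k\}$. Hence the average $\bar P$ of the laws $(P^j)^{\otimes n}$, $j\in[J]$, satisfies

$$\chi^2\big(\bar P\,\big\|\,(P^0)^{\otimes n}\big)=\frac{(1+b\theta^2)^n-1}{J}.$$

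The test shows that $\bar P$ and $(P^0)^{\otimes n}$ are at total variation distance at least $3/4$. Since $\chi^2\ge4\,\mathrm{TV}^2$, the divergence is at least $1$. Therefore $nb\theta^2\ge\log K$.

Next, the Bretagnolle–Huber inequality [20] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $\mathrm{KL}(P^1\|P^0)\le\chi^2(P^1\|P^0)=b\theta^2$ and $\delta\le1/16$, it gives

$$nb\theta^2\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta .$$

Together, $\log(K/\delta)\le5nb\theta^2\le11520\,n\varepsilon\zeta$.

**Case 2: $\zeta>1/50$.** Let $b=5\varepsilon\le1/2$. On the finite domain $\{0\}\cup\{\pm1\}^K$, define

$$q_j(0)=1-b,\qquad q_j(\sigma)=b\,2^{-K}(1+\sigma_j).$$

Let the target be one of these candidates, with $Z=1$. The reported value at a sampled point does not depend on which one it is. Distinct candidates are at distance $b/2>2\varepsilon$, so the learner identifies the target with probability at least $1-\delta$.

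Run the learner on points drawn from the law with mass $1-b$ at $0$ and mass $b\,2^{-K}$ at each $\sigma$, attaching the same reported values. Some index $j$ is then identified with probability at most $1/K$. The likelihood ratio of $q_j^{\otimes n}$ to this product law has second moment $(1+b)^n$. By the Cauchy–Schwarz inequality, $(15/16)^2\le(1+b)^n/K$. This gives $nb\ge\frac12\log K$.

Under any of the targets, all samples equal $0$ with probability $(1-b)^n\ge e^{-2nb}$. On that sample, the learner fails with probability at least $1/2$ for $q_1$ or for $q_2$. Thus $e^{-2nb}\le2\delta$, which gives $nb\ge\frac14\log(1/\delta)$.

Together, $\log(K/\delta)\le6nb=30n\varepsilon\le1500\,n\varepsilon\zeta$. ∎

## E. Proof of Theorem 6

We adapt the two-candidate constructions for the model without density values [4, 5], so that all nonzero density values are close to each other. Put

$$\Delta=\alpha_0-\alpha\le2,\qquad\beta=\frac{\Delta\eta}8,\qquad\rho=\frac{\beta}{\beta+\eta}.$$

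Then $\beta,\rho\le\Delta/8\le1/4$. Use two cells, with candidates

$$Q^1=\Big(\frac{1+\beta}2,\frac{1-\beta}2\Big),\qquad Q^2=\Big(\frac{1-\beta}2,\frac{1+\beta}2\Big).$$

Profile $1$ is defined as follows.

- In the first cell, it equals $(1+\beta)/2$ on a fraction $1/(1+\beta)$ and vanishes elsewhere.
- In the second cell, it equals $(1+\eta)/2$ on a fraction $\rho$ and $(1-\beta)/2$ elsewhere.

Profile $2$ swaps the two cells. Both profiles have cell masses $(1/2,1/2)$. Both are admissible in the $\eta$-noisy model with $\omega\equiv1/2$ and $Z=1$, because $e^{-\eta}\le1-\beta\le1+\beta\le1+\eta\le e^\eta$.

We have $L_1(Q^1)=\beta/2$. For $Q=\big(\frac{1+y}2,\frac{1-y}2\big)$,

$$L_1(Q)\ge\frac{\beta}{1+\beta}\cdot\frac{1+y}2+(1-\rho)\,\frac{\beta-y}2 .$$

The right-hand side is decreasing in $y$. It is at least $\frac\beta2(2-\beta-\rho)$ for all $y\le0$, and at least $\frac\beta2(3-2\beta-2\rho)$ for $y=-\beta$. Thus, for either type of learner, any permitted output with $y\le0$ satisfies

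$$L_1(Q)\ge\frac\beta2\Big(\alpha_0-\frac\Delta2\Big)=\alpha\,\frac\beta2+\frac{\Delta^2\eta}{32}>\alpha L_1(Q^1)+2\varepsilon .$$

Success for profile $1$ therefore requires $y>0$. By symmetry, success for profile $2$ requires $y<0$. The two profiles have the same cell masses, so for any finite $n$ this contradicts Lemma 3 once $M$ is large enough. ∎
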